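# Invariant sums of random matrices and the limits of level universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda, Livan and Vivo challenged the reader to tell the GOE or GUE from a sum of $M$ Haar-rotated $N\times N$ diagonal matrices with independent semicircle-distributed entries. We determine how many levels this takes. Let $2\le M\le N^{1-\delta}$, and observe a bulk window of $2L\le 2N^{1-\delta}$ spacings in one sample. The spacings become distinguishable at $L\asymp\sqrt{NM}$, and their ratios at $L\asymp N^{3/4}M^{1/2}$. We compute the limiting total variation distance throughout both crossovers. For fixed $M$ we also measure how far the interaction is from Vandermondian. To approximate the joint density, on a slightly enlarged spectral interval, by a Vandermonde factor times a function of the first $n$ power sums, $n=(1+o(1))\ln N/\ln M$ is necessary and sufficient. Both results rest on a total variation approximation of the sum by an explicit random function of a Gaussian matrix.

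## I. Foreword

A referee tosses a fair coin and draws one large matrix. On heads it comes from the GOE ($\beta=1$) or GUE ($\beta=2$). On tails it is the normalized sum of two randomly rotated diagonal matrices with independent semicircle entries, in the same symmetry class. You see $2L$ consecutive spacings from the centre of the spectrum, with $L\le N^{1-\delta}$, and must call the toss.

The plots that open [1] suggest that you can only guess. We show that the best possible probability of success is

$$\frac12+\frac12\,\Phi\Big(\frac{3\beta\pi^2L^2}{16N}\Big)+o(1),\qquad \Phi(\kappa)=\operatorname{erf}\sqrt{\frac{(1+\kappa)\ln(1+\kappa)}{2\kappa}}-\operatorname{erf}\sqrt{\frac{\ln(1+\kappa)}{2\kappa}} .$$

Here $\Phi(\kappa)$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,1+\kappa)$. It increases from $0$ to $1$.

## II. Introduction

Let $\mathcal H$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of size $N$. A Gaussian matrix $G$ has law $\gamma\propto e^{-\beta N\operatorname{Tr}X^2/4}$ and limiting spectral density $\varrho(x)=\sqrt{4-x^2}/2\pi$. We study

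$$S=M^{-1/2}\sum_{i=1}^MA_i,\qquad A_i=U_iD_iU_i^*,\qquad M\ge2. \tag{1}$$

The $U_i$ are Haar orthogonal or unitary, the diagonal entries of the $D_i$ have density $\varrho$, and all are independent.

Burda, Livan and Vivo [1] conjectured that $S$ has the local statistics of $G$, while stressing that its eigenvalue interaction is not Vandermondian. We find the exact reach of both statements.

The answers involve one random function. Put $P_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$ and $C_j(2\cos\theta)=2\cos j\theta$. The $P_j$ are orthonormal for $\varrho$. For $j\ge1$ we have $C_j=P_j-P_{j-2}$ and $C_j'=jP_{j-1}$. Let $\xi_1,\xi_2,\dots$ be independent standard normals, let $\xi_0=\xi_{-1}=0$, and define

$$\Gamma(x)=\sum_{j\ge1}\frac{c_j}{j}P_{j-1}(x),\qquad c_j=c_j(\xi)=M^{(1-j)/2}(\xi_j-\xi_{j-2}). \tag{2}$$

The series converges on every ellipse $\mathcal E_r=\{\zeta+1/\zeta:1\le|\zeta|\le r\}$ with $r<\sqrt M$. To define $\Gamma$ on $\mathbb R$, multiply it by a fixed smooth cutoff, equal to $1$ on $[-2.05,2.05]$ and supported in $[-2.1,2.1]$.

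### A. Windows of levels

The trace already distinguishes $S$ from $G$, since $\operatorname{Var}\operatorname{Tr}S=N$. The challenge therefore concerns spacings.

Fix $E\in(-2,2)$ and let $i_0=\lfloor N\int_{-2}^E\varrho\rfloor$. Let $\mathcal O_1(X)$ list the spacings between the ordered eigenvalues $\nu_{i_0-L},\dots,\nu_{i_0+L}$ of $X$. Let $\mathcal O_2(X)$ list the ratios of consecutive spacings in this window.

**Theorem 1.** *Fix $\delta>0$, and let $2\le M\le N^{1-\delta}$ and $1\le L\le N^{1-\delta}$. For $d=1,2$, as $N\to\infty$,*

$$d_{TV}\big(\mathcal O_d(S),\mathcal O_d(G)\big)=\Phi(\kappa_d)+o(1),$$

$$\kappa_1=\frac{\beta\pi^2L^2}{2N}\operatorname{Var}\Gamma'(E),\qquad \kappa_2=\frac{\beta\pi^2L^4}{16N^3\varrho(E)^2}\operatorname{Var}\Gamma''(E).$$

*Moreover $\operatorname{Var}\Gamma^{(d)}(E)\asymp M^{-d}$, with constants depending only on $E$.*

Summing (2) gives $\operatorname{Var}\Gamma'(0)=(M+1)/(4M(M-1))$. The case $M=2$ is the formula in the Foreword.

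### B. The whole spectrum

Let $\mathcal V_n$ be the set of laws on $[-2.01,2.01]^N$ with a density of the form

$$\prod_{i<l}|\nu_i-\nu_l|^\beta\;F\Big(\sum_i\nu_i,\dots,\sum_i\nu_i^n\Big),$$

where $F\ge0$ is measurable and may depend on $N$. This class contains every mixture of matrix models on that interval with polynomial potentials of degree at most $n$.

**Theorem 2.** *Fix $M\ge2$ and $\delta\in(0,1)$. The total variation distance from the eigenvalue law of $S$ to $\mathcal V_n$ tends to $1$ if $n\le(1-\delta)\ln N/\ln M$. It tends to $0$ if $n\ge(1+\delta)\ln N/\ln M$.*

Both theorems use the following description of the ensemble.

**Theorem 3.** *Let $S'=G+N^{-1/2}\Gamma(G)$, with $\Gamma$ independent of $G$. For every $a>0$, all $N\ge N_0(a)$ and all $2\le M\le N$,*

$$d_{TV}(S,S')\le N^a(M/N)^{1/4}.$$

| Comparison | Distance tends to $0$ | Distance tends to $1$ |
|---|---|---|
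| Spacings of $S$ and $G$ | $L\ll\sqrt{NM}$ | $L\gg\sqrt{NM}$ |
| Spacing ratios of $S$ and $G$ | $L\ll N^{3/4}M^{1/2}$ | $L\gg N^{3/4}M^{1/2}$ |
| Spectrum of $S$ and $\mathcal V_n$ | $n\ge(1+\delta)\ln N/\ln M$ | $n\le(1-\delta)\ln N/\ln M$ |

*Table I. The first two rows assume $M,L\le N^{1-\delta}$. The last assumes that $M$ is fixed.*

The closest earlier result is that of Che and Landon [2]. They prove bulk universality of a fixed number of gaps for two rotated matrices with deterministic spectra, one of them rigid. Comparison with a Gaussian matrix through a change of variable was developed for one-matrix models in [3], and for perturbative several-matrix models in [4]. It is also known, from two-body random ensembles, that a fluctuating density distorts long-range statistics [5].

Several of our tools are borrowed. Writing derivatives of a density as conditional expectations is the device of Malliavin calculus and of Voiculescu's conjugate variables [6]. Lemma 1 is a quantum expander estimate in the spirit of [7]. The resolvent identity in Appendix B follows Pastur and Vasilchuk [8]. We pass from a coupling to total variation as in [9], and Lemma 8 uses Johansson's Laplace transform idea [10].

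Sections III and IV prove Theorem 3. Sections V and VI prove Theorems 1 and 2, and Section VII concludes. Two computations are placed in the appendices.

## III. The joint density depends on few traces

### A. Conventions and quoted results

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and use $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The divided difference of $g$ is $g[x,y]$. Assume $2\le M\le N$. Fix a small $\epsilon>0$ and put

$$\eta=N^{-\epsilon},\qquad K=\lceil N^{2\epsilon}\rceil .$$

In $K^C$ the exponent is an absolute constant, which may change from line to line.

The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $\|X\|_{L^p}\le N^aY$ for all fixed $p,a>0$ and large $N$, uniformly in $M$ and in all indices. It is stable under products, conditional expectations and maxima of polynomially many terms. A quantity is *negligible* if it is $\prec N^{-b}$ for every $b$. An event is *overwhelming* if the probability of its complement is negligible.

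Define $\bar\lambda_j$ by $\int_{-2}^{\bar\lambda_j}\varrho=(j-\frac12)/N$, and put $\hat\jmath=\min(j,N+1-j)$. We use three standard facts.

* **Rigidity** [11]. The ordered eigenvalues of $G$ satisfy $\lambda_j-\bar\lambda_j\prec N^{-2/3}\hat\jmath^{-1/3}$.
* **Concentration** [12]. Take any product of copies of $(\mathcal H,\gamma)$, $SO(N)$ or $SU(N)$, with the Hilbert–Schmidt metric. A 1-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$. Also $\|F-\mathbb EF\|_{L^p}\le C_pN^{-1/2}\|\nabla F\|_{L^p}$ for $p\ge2$. We may take the $U_i$ in these groups.
* **Khintchine's inequality** [13]. If $X_1,\dots,X_q\in\mathcal H$ are independent and centred with $\|X_i\|\prec Y$, then $\|\sum X_i\|\prec\sqrt q\,Y$.

Order the entries of each $D_i$. Let $D_i'$ be independent ordered Gaussian spectra, and put $G_i=U_iD_i'U_i^*$ and $G=M^{-1/2}\sum G_i$. Then $G$ is independent of $D=(D_i)$.

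The $j$th of $N$ uniform order statistics fluctuates by $O_\prec(\sqrt{\hat\jmath}/N)$. So the $j$th entry of $D_i$ is $\bar\lambda_j+O_\prec(N^{-2/3}\hat\jmath^{1/6})$, and $\|A_i-G_i\|\prec N^{-1/2}$. Split the summands into two nearly equal groups and apply Khintchine's inequality to each:

$$S=\alpha_1B_1+\alpha_2B_2,\qquad G=\alpha_1H_1+\alpha_2H_2,\qquad\|B_a-H_a\|\prec N^{-1/2}. \tag{3}$$

Here $\alpha_1^2+\alpha_2^2=1$ and $\alpha_a^2\ge1/3$. The $B_a$ are independent and invariant, and the $H_a$ are independent with law $\gamma$.

Suppose that $F$ has derivative at most $K^C(1+\|B_1\|+\|B_2\|)$ in every direction of unit operator norm. Then (3) and concentration give

$$F(B_1,B_2)=\mathbb EF(H_1,H_2)+O_\prec(K^CN^{-1/2}). \tag{4}$$

Finally let $\tilde S=S+\sigma G_0$, where $\sigma=N^{-11}$ and $G_0$ is an independent Gaussian matrix. Then

$$d_{TV}(S,\tilde S)=O(1/N). \tag{5}$$

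Indeed, $A_1$ has density proportional to $\prod\varrho(\lambda_j)\prod_{j<l}|\lambda_j-\lambda_l|^{-\beta}$. With probability $1-O(1/N)$, its eigenvalues are at least $N^{-3}$ from each other and from $\pm2$. A shift of norm $O(N^{-10})$ then changes the log-density by $O(N^{-5})$.

Let $\rho$ be the Lebesgue density of $\tilde S$, and $h$ its density relative to $\gamma$. Both are smooth, positive and invariant.

### B. Translating the sum by rotating the summands

**Lemma 1** (proved in Appendix A). *Let $B_1,B_2$ be within $O_\prec(N^{-1/2})$, in operator norm, of independent Gaussian matrices. With overwhelming probability, $\sum_a\|[B_a,X]\|_2^2\ge c\|X\|_2^2$ for all traceless $X\in\mathcal H$.*

A *word* is a product of factors $e^{it_lB_{a_l}}$ whose length $\sum|t_l|$ is at most a fixed power of $\ln N$. A word is unitary, and its length bounds its Lipschitz constant in both norms. A *combination* is an integral against a deterministic complex measure whose total variation is at most a fixed power of $\ln N$.

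**Lemma 2.** *Fix $k$. As multilinear forms in traceless $X_1,\dots,X_k$, up to a form of negligible norm,*

$$\frac{\partial_{X_1}\cdots\partial_{X_k}\rho}{\rho}(\tilde S)=\mathbb E\big[\Theta(X_1,\dots,X_k)\,\big|\,\tilde S\big].$$

*Here $\Theta$ is a combination of terms*

$$b\prod_{\text{cycles }(l_1\dots l_q)}N\operatorname{Tr}(X_{l_1}w_{l_1}\cdots X_{l_q}w_{l_q}). \tag{6}$$

*The cycles partition $\{1,\dots,k\}$, the $w_l$ are words, and $b$ is a product of normalized traces of words and of factors $1/N$.*

*Proof.* Let $\mathcal T_aX=\frac12(e^{iB_a}Xe^{-iB_a}+e^{-iB_a}Xe^{iB_a})$ and $\mathcal M=\frac12+\frac14(\mathcal T_1+\mathcal T_2)$. In an eigenbasis of $B_a$, the map $1-\mathcal T_a$ multiplies entries by $1-\cos(\lambda_j-\lambda_l)$. Overwhelmingly $\|B_a\|\le3$, so Lemma 1 gives $0\le\mathcal M\le1-c$ on traceless matrices.

With $n_0=\lceil\ln^2N\rceil$, define a vector field $V_X$ on $\mathcal H^2$ by

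$$\dot B_a=\frac1{4\alpha_a}(1-\mathcal T_a)\sum_{j<n_0}\mathcal M^jX .$$

It moves $S$ with velocity $X-\mathcal M^{n_0}X$. It preserves both spectra, because $\dot B_a$ has zero diagonal in an eigenbasis of $B_a$. Hence $\int\varpi\operatorname{div}(FV_X)=0$ for every smooth $F$ and every smooth compactly supported function $\varpi$ of the spectra. So $\operatorname{div}(FV_X)$ has mean zero on each product of conjugacy orbits.

Extend the field by $\dot G_0=\sigma^{-1}\mathcal M^{n_0}X$, so that $\tilde S$ has velocity exactly $X$. Integration by parts gives $\mathbb E[F\,\partial_X\phi(\tilde S)]=-\mathbb E[\phi(\tilde S)\,T_XF]$, where

$$T_XF=V_XF+F\operatorname{div}V_X+\partial_{\dot G_0}F-\tfrac{\beta N}2F\operatorname{Tr}(G_0\dot G_0).$$

By iteration, the left side in the lemma equals $\mathbb E[T_{X_1}\cdots T_{X_k}1\mid\tilde S]$.

A term that uses either of the last two parts of $T$ contains $\mathcal M^{n_0}X_l$, differentiated at most $k$ times. Both $\mathcal M$ and its derivatives preserve tracelessness, and some undifferentiated stretch has length at least $(n_0-k)/(k+1)$. All other factors are polynomially bounded in every $L^p$. Such terms are therefore negligible.

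Let $\Theta$ be the sum of the remaining terms. Each $\dot B_a$ is a combination of matrices $wXw^*$. Derivatives and divergences are computed from

$$\partial_Ye^{itB}=it\int_0^1e^{istB}Ye^{i(1-s)tB}ds,\qquad\sum_\alpha E_\alpha wE_\alpha=\tfrac\beta2\operatorname{Tr}w+(1-\tfrac\beta2)w^T,$$

where $(E_\alpha)$ is an orthonormal basis of $\mathcal H$. For $\beta=1$ the transpose of a word is a word. Thus $\operatorname{div}V_X$ has the form (6) with $k=1$. Applying $V_X$ to (6) either inserts $X$ into a cycle or turns a normalized trace into a new cycle. Induction completes the proof. ∎

### C. The force on a level is a polynomial

Fix $k\ge3$. Divide $[-2,2]$ into equal intervals $J$ of length between $\eta$ and $2\eta$. For one of them put $\mu=\int_J\varrho\ge c\eta^{3/2}$. Cut $J$ into $2k-1$ equal pieces, and call the even-numbered pieces $I_2,\dots,I_k$. Each has mass $\asymp\mu$.

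**Lemma 3.** *For every word $w$ and all $l\ne l'$, $\ \|1_{I_l}(\tilde S)\,w\,1_{I_{l'}}(\tilde S)\|\prec\sqrt\mu$.*

*Proof.* Replace the indicators by smooth functions $\chi_l,\chi_{l'}$ that equal $1$ on the two intervals and have disjoint supports in $J$. By (3), replacing $(B_1,B_2,\tilde S)$ by $(H_1,H_2,G)$ costs $O_\prec(N^{-1/2}/\eta)$.

Condition on $G$. The word is then a Lipschitz function of the independent Gaussian matrix $\alpha_2H_1-\alpha_1H_2$. Its conditional mean commutes with the reflections in the eigenvectors of $G$, so it is diagonal in their basis. Therefore $u^*wv$ is centred for unit vectors $u,v$ in the ranges of $\chi_l(G)$ and $\chi_{l'}(G)$. By rigidity these ranges overwhelmingly have dimension $O(N\mu)$. Apply concentration and a union bound over nets of size $e^{O(N\mu)}$. ∎

Let $\phi_1(x)=x$. For $2\le j\le K$, let $\phi_j$ be $C_j$ times a smooth cutoff, equal to $1$ for $|x|\le2+K^{-2}$ and to $0$ for $|x|\ge2+2K^{-2}$. Put $m_j(X)=\operatorname{Tr}\phi_j(X)$.

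**Proposition 4.** *We have $\nabla\ln h(\tilde S)=\sum_{j\le K}a_j\nabla m_j(\tilde S)+\mathcal R$, where $\|\mathcal R\|_2$ is negligible and $a_j\prec K^C\sqrt N$ for $j\ge2$.*

*Proof.* Let $\nu_i,e_i$ be the eigenvalues and eigenvectors of $\tilde S$. By invariance, $\nabla\ln\rho=\sum s_ie_ie_i^*$. Also $s_i\prec N/\sigma$, since $\nabla\ln\rho=-\frac{\beta N}{2\sigma}\mathbb E[G_0\mid\tilde S]$. We may therefore work on the overwhelming event $\Omega=\{\max_i|\nu_i-\bar\lambda_i|\le N^{-0.4}\}$, taking $a_j=0$ elsewhere.

*Step 1: cyclic derivatives.* For distinct $i_1,\dots,i_k$, put $X_l=e_{i_l}e_{i_{l+1}}^*+e_{i_{l+1}}e_{i_l}^*$, with $i_{k+1}=i_1$. Modulo $t_1^2,\dots,t_k^2$, the corresponding block of $\tilde S+\sum t_lX_l$ has characteristic polynomial $\prod_l(z-\nu_{i_l})-2t_1\cdots t_k$. Reading off the displacement of its roots gives a divided difference:

$$\frac{\partial_{X_1}\cdots\partial_{X_k}\rho}{\rho}=2\sum_l\frac{s_{i_l}}{\prod_{l'\ne l}(\nu_{i_l}-\nu_{i_{l'}})}. \tag{7}$$

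*Step 2: interpolation.* On $\Omega$, the interval $I_l$ contains $n_l\asymp N\mu$ eigenvalues. Choose one eigenvalue $\nu_{i_l}$ in each $I_l$, and interpolate the values $s_{i_l}$ by a polynomial of degree at most $k-2$. Let $q_J$ be the average of these polynomials over all choices.

Let $\nu_i$ be within $\eta$ of $J$, and put $i_1=i$. Newton's remainder formula and (7) give

$$s_i-q_J(\nu_i)=\frac12\sum_{i_2,\dots,i_k}\ \prod_{l=2}^k\varphi_l(\nu_{i_l})\ \frac{\partial_{X_1}\cdots\partial_{X_k}\rho}{\rho},\qquad\varphi_l(x)=\frac{(\nu_i-x)1_{I_l}(x)}{n_l}. \tag{8}$$

Choices with some $i_l=i$, $l\ge2$, contribute zero to both sides.

*Step 3: the remainder.* The $X_l$ are functions of $\tilde S$, so Lemma 2 applies. Insert a term (6) into (8), and split each $X_l$ into its two rank-one parts. Each index occurs twice, so the sum factorizes into *loops*. A loop is the trace of an alternating product of words and diagonal matrices. The words may be transposed in the basis $(e_j)$. The diagonal matrices are $e_ie_i^*,\varphi_2(\tilde S),\dots,\varphi_k(\tilde S)$, each used once in total.

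We have $|\varphi_l|\le C\eta/(N\mu)$ and $\eta/\sqrt\mu\le C\eta^{1/4}$. Consider a loop containing $q$ of the $\varphi_l$.

* Suppose it omits $e_ie_i^*$. For $q=1$ it is $O(\eta)$. For $q\ge2$, Lemma 3 bounds it by $O_\prec\big(N\mu\,(\eta/(N\sqrt\mu))^q\big)$. In both cases it is $\prec N^{1-q}\eta^{q/4}$.
* Suppose it contains $e_ie_i^*$. Lemma 3 applies to all its words except those next to $e_ie_i^*$. The loop is $\prec N^{-q}\eta^{q/4}\mu^{-1/2}$.

Let the term have $n_c$ cycles and $n_f$ loops. Form the bipartite graph on cycles and loops in which each of the $k$ words joins its cycle to its loop. The cycles containing $X_l$ and $X_{l+1}$ are both adjacent to the loop containing the index $i_{l+1}$. So the graph is connected, and $n_c+n_f\le k+1$. Multiplying the bounds,

$$s_i-q_J(\nu_i)\prec N^{n_c}\,N^{(n_f-1)-(k-1)}\,\eta^{(k-1)/4-1}\le N\eta^{(k-5)/4}.$$

*Step 4: one polynomial.* Glue the $q_J$ by a smooth partition of unity at scale $\eta$. The interpolation nodes are $c\eta$-separated, so the $r$th derivative of the glued function is $O(\eta^{-r}\max|s_i|)$. By Jackson's theorem, it is within $C_r(K\eta)^{-r}\max|s_i|$ of a polynomial of degree less than $K$ on $[-3,3]$.

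Since $k$ and $r$ are arbitrary, the distance from $\nabla\ln h=\nabla\ln\rho+\frac{\beta N}2\tilde S$ to the span of the $\nabla m_j=jP_{j-1}(\tilde S)$ is negligible. Define the $a_j$ by orthogonal projection.

*Step 5: the coefficients.* For $l\ge2$ let $v_l(X)=\phi_l'(X)-\operatorname{tr}\phi_l'(X)$ and $y_l=N^{-2}\operatorname{Tr}(v_l\nabla\ln h)(\tilde S)$. By Lemma 2 with $k=1$,

$$y_l=\mathbb E\big[N^{-2}\Theta(v_l(S))+\tfrac\beta2\operatorname{tr}(Sv_l(S))\,\big|\,\tilde S\big]+O_\prec(N^{-1}).$$

So (4) gives $y_l-\mathbb Ey_l\prec K^CN^{-1/2}$.

By integration by parts, $\mathbb Ey_l$ is the mean of $\frac\beta2\operatorname{tr}(Xv_l)-N^{-2}\operatorname{div}v_l$ at $X=\tilde S$. At $X=G$ this mean vanishes. Another use of (4) gives $y_l\prec K^CN^{-1/2}$.

Finally, $Ny_l=\sum_{j\ge2}a_j\operatorname{tr}(v_jv_l)$ up to a negligible error. On $\Omega$ this Gram matrix is $\operatorname{diag}(j^2)+o(1)$, which gives the bound on $a_j$. ∎

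### D. From the force to the law

**Lemma 5.** *Let $n\le K$ and $m=(\operatorname{Tr}\phi_j)_{j\le n}$, for any smooth functions with $\phi_1(x)=x$ and $\|\phi_j''\|_\infty\le N^{1/5}$. There is a Markov kernel $\mathcal K$ from $\mathbb R^n$ to $\mathcal H$ with the following property. If $Z$ has a positive $C^1$ density $h$ relative to $\gamma$, and $\nabla\ln h(Z)=\sum a_j\nabla m_j(Z)+\mathcal R$, then*

$$d_{TV}\big(Z,\mathcal Km(Z)\big)^2\le CN^{-3/2}\sum_{j=2}^n\mathbb Ea_j^2+N^{-1}\mathbb E\|\mathcal R\|_2^2 .$$

*The density of $\mathcal Km(Z)$ relative to $\gamma$ is a function of $m$.*

*Proof.* Let $\Lambda=N^{3/4}$ and $\omega(t)=\sqrt{1+t^2}$. Observe $Y_1=m_1(Z)$ and $Y_j=m_j(Z)+\zeta_j/\Lambda$ for $j\ge2$, where the $\zeta_j$ are independent with density proportional to $e^{-\omega}$. Let $\gamma_y$ be the conditional law of $G$ given the same observation $y$. The kernel $\mathcal K$ adds this noise and then samples from $\gamma_Y$. Bayes' formula gives the last assertion.

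On the hyperplane $\operatorname{Tr}X=y_1$, the law $\gamma_y$ has potential $W=\frac{\beta N}4\operatorname{Tr}X^2+\sum_{j\ge2}\omega(\Lambda(m_j-y_j))$. Since $|\omega'|\le1$ and $\|\nabla^2m_j\|\le N^{1/5}$,

$$\nabla^2W\ge\frac N4+\Lambda^2\sum_{j\ge2}\omega''\,\nabla m_j\otimes\nabla m_j .$$

Given $Y=y$, the law of $Z$ is $u^2\gamma_y$, where $u=(h/\gamma_y(h))^{1/2}$. Its squared total variation distance from $\gamma_y$ is at most $1-\gamma_y(u)^2=\operatorname{Var}_{\gamma_y}u$. The Brascamp–Lieb inequality [14] states that $\operatorname{Var}_{\gamma_y}u\le\int\langle(\nabla^2W)^{-1}\nabla u,\nabla u\rangle\,d\gamma_y$. With Cauchy–Schwarz, this gives

$$\operatorname{Var}_{\gamma_y}u\le\frac14\,\mathbb E\Big[\sum_{j\ge2}\frac{a_j^2}{\Lambda^2\omega''(\zeta_j)}+\frac{4\|\mathcal R\|_2^2}N\ \Big|\ Y=y\Big].$$

Average over $y$, using that $1/\omega''(\zeta_j)$ is integrable and independent of $Z$. ∎

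The lemma also applies to $S'$. For an increasing diffeomorphism $g$ of $\mathbb R$, the matrix $g^{-1}(G)$ has log-density

$$\frac{\beta N}4\sum_i\big(\nu_i^2-g(\nu_i)^2\big)+\frac\beta2\sum_{i,l}\ln g[\nu_i,\nu_l]+\Big(1-\frac\beta2\Big)\sum_i\ln g'(\nu_i) \tag{9}$$

relative to $\gamma$. Its derivative in $\nu_i$ is $u(\nu_i)$, where

$$u(x)=\tfrac{\beta N}2(x-gg')+\beta\sum_l\partial_x\ln g[x,\nu_l]+(1-\tfrac\beta2)g''/g'.$$

Take $r=1.4$ or, if $M$ is fixed, any $r\in[1.4,\sqrt M)$. Condition on $\xi$ in the overwhelming event that $|\xi_j|\le Kj$ for all $j$. Then $g=(\mathrm{id}+N^{-1/2}\Gamma)^{-1}$ continues analytically from $[-2,2]$ to a fixed neighbourhood of $\mathcal E_r$, with $g-\mathrm{id}=O(KN^{-1/2})$.

Overwhelmingly $\|S'\|\le2+N^{-0.4}$. In that case $u$ is analytic and $O(K\sqrt N)$ on $\mathcal E_r$, so $u=\sum a_jC_j'$ with $|a_j|\le CK\sqrt N\,r^{-j}$. In the remaining case we use $u=O(N)$ on $\mathbb R$. Truncate the series at $n$, apply Lemma 5, and average over $\xi$:

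$$d_{TV}\big(S',\mathcal Km(S')\big)\le K^C\big(N^{-1/4}+\sqrt N\,r^{-n}\big). \tag{10}$$

Now take $n=K$. Combining (5), Proposition 4, Lemma 5 and (10) gives

$$d_{TV}(S,S')\le d_{TV}\big(m(S),m(S')\big)+K^CN^{-1/4}. \tag{11}$$

## IV. The law of the traces

### A. A coupling

We measure $m_j$ in units of $\tau_j=1+\sqrt N\,M^{(1-j)/2}$. For a sequence $\xi$, put $R(g)=\sum_jc_j(\xi)g^{j-1}$ and

$$\Psi_j(\xi)=\sqrt N\,c_j(\xi)+\frac j4\big(R(1)^2+(-1)^jR(-1)^2\big).$$

The quadratic term comes from the displacement of the edges, since $R(\pm1)=\Gamma(\pm2)$.

Taylor's formula and rigidity give, for $j\le K$,

$$m_j(S')-m_j(G)=\sqrt N\,c_j+\frac12\int C_j''\,\Gamma^2\varrho+O_\prec(K^CN^{-1/2}).$$

Here $C_j''=j\sum(l+1)P_l$, summed over $0\le l\le j-2$ with $l\equiv j \pmod 2$. Also $\int P_l\Gamma^2\varrho\prec(l+1)^CM^{-l/2}$. Extend the sum to all $l\equiv j$, and use $P_l(\pm2)=(\pm1)^l(l+1)$. This yields

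$$m_j(S')-m_j(G)=\Psi_j(\xi)+O_\prec(K^CN^{-1/2}\tau_j). \tag{12}$$

For $S$, the role of $\xi$ is played by $\hat\xi_j(D)=(NM)^{-1/2}\sum_i\operatorname{Tr}P_j(D_i)$, $j\ge1$.

Fix $w_0\in(0.995,1)$ so close to $1$ that $w_0^{-10\ln N}\le K$, and put $\theta_j=M^{(1-j)/2}w_0^{-j}$. Treating $j\le10\ln N$ and $j>10\ln N$ separately shows that $\sqrt N\theta_j\le K\tau_j$. Let $\bar D=\operatorname{diag}(\bar\lambda_j)$. Call $D$ *admissible* if

$$\|D_i-\bar D\|\le KN^{-1/2}\quad\text{and}\quad|\hat\xi_j(D)|\le Kw_0^{-j}\qquad\text{for all }i,j.$$

**Lemma 6** (proved in Appendix B). *Let $D$ be deterministic and admissible, and let $j\le K$. There are constants $b_j$, independent of $D$, such that*

$$\mathbb E_U\,m_j(S)=b_j+\Psi_j(\hat\xi(D))+O\big(K^C\sqrt{M/N}\,\tau_j\big). \tag{13}$$

*If $v$ is a polynomial of degree at most $K+1$, bounded by $K^C$ on $[-2,2]$, then*

$$\operatorname{tr}\big(P_{j-1}(S)v(A_i)\big)=M^{(1-j)/2}\int P_{j-1}v\varrho+O_\prec(K^CN^{-1/2}). \tag{14}$$

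Both $D$ and $D'$ are overwhelmingly admissible. For $D'$, rigidity gives the stronger bound $|\hat\xi_j(D')|\le K\sqrt{M/N}\,w_0^{-j}$. So $\Psi_j(\hat\xi(D'))$ is absorbed by the error in (13).

The gradient of $m_j(S)-m_j(G)$ in $U_i$ has norm

$$M^{-1/2}\big\|[A_i,\phi_j'(S)]-[G_i,\phi_j'(G)]\big\|_2\prec K^CM^{-1/2}.$$

By concentration, this difference is within $O_\prec(K^CN^{-1/2})$ of its mean over the $U_i$. Hence

$$m_j(S)-m_j(G)=\Psi_j(\hat\xi(D))+O_\prec\big(K^C\sqrt{M/N}\,\tau_j\big). \tag{15}$$

Zhai's theorem [15] concerns a normalized sum of $q$ i.i.d. centred vectors in $\mathbb R^K$ of norm at most $b$. It bounds the $W_2$ distance to the Gaussian with the same covariance by $5\sqrt K\,b(1+\ln q)/\sqrt q$. Apply it to $(\hat\xi_j)_{j\le K}$, with $q=NM$, and choose the coupling independently of $G$. Coordinates beyond $K$ have a negligible effect on $\Psi_j$.

Put $F=(m_j(S)/\tau_j)_{j\le K}$ and $F'=(m_j(S')/\tau_j)_{j\le K}$. By (12) and (15),

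$$\mathbb E|F-F'|\le K^C\sqrt{M/N}. \tag{16}$$

### B. From the coupling to total variation

**Lemma 7.** *Let $\mathcal Z$ be an independent standard Gaussian vector in $\mathbb R^K$. Then $d_{TV}(F,F+t\mathcal Z)\le K^Ct+N^{-1}$ for $t>0$, and the same holds for $F'$.*

*Proof.* On each probability space we construct vector fields $\mathcal D_l,\mathcal D_l'$, $l\le K$, with three properties.

(a) Their divergences relative to the probability measure are $O(K^C)$ in $L^2$. All second derivatives of the $m_j$ along them are $\prec K^C$.

(b) $\mathcal D_lm_j=(\tau_j-1)(\delta_{jl}-\delta_{j-2,l})+O_\prec(K^C)$.

(c) $\mathcal D_l'm_j\prec K^C$, and overwhelmingly $|(\sum_jx_j\mathcal D_l'm_j)_l|\ge c|(x_2,\dots,x_K)|$ for all $x\in\mathbb R^K$.

These properties imply the lemma. The matrix $(\delta_{jl}-\delta_{j-2,l})$ has an inverse of norm at most $K$, and $\tau_1-1=\sqrt N$. So the $K\times2K$ matrix $\mathcal J$ of derivatives of $F$ has entries $\prec K^C$, and overwhelmingly $\mathcal J\mathcal J^T\ge K^{-C}$.

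Let $\chi$ be a smooth cutoff in $K^{-C'}\operatorname{Tr}(\mathcal J\mathcal J^T)^{-1}$, with $C'$ large enough that overwhelmingly $\chi=1$. Combine the fields with coefficients $\chi\mathcal J^T(\mathcal J\mathcal J^T)^{-1}$ and integrate by parts. By (a), $|\mathbb E[\chi\,\partial_j\phi(F)]|\le K^C\|\phi\|_\infty$ for every test function $\phi$. Integrating along the shift $t\mathcal Z$ gives the claim.

*Fields for $S$.* Let $\mathcal D_l$ move each entry $\lambda$ of each $D_i$ with velocity $(NM)^{-1/2}v_l(\lambda)$, where now $v_l=(4-x^2)P_l'/(l(l+2))$. Since $(v_l\varrho)'=-P_l\varrho$, its divergence is $-\hat\xi_l$. Also

$$\mathcal D_lm_j=\frac{\sqrt N}M\sum_i\operatorname{tr}\big(\phi_j'(S)v_l(A_i)\big).$$

Property (b) follows from (14) and $\int C_j'v_l\varrho=\int C_jP_l\varrho$.

Let $\mathcal D_l'=N^{-1}\nabla_Um_l$. Then

$$\mathcal D_l'm_j=\frac1M\sum_i\operatorname{tr}\big([A_i,\phi_j'(S)]^*[A_i,\phi_l'(S)]\big).$$

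Apply Lemma 1 to every pair $A_i,A_{i'}$. Together with the Gram matrix estimate in Step 5 above, this gives (c).

All these fields move $S$ and the $A_i$ at speed at most $K^CN^{-1/2}$ in operator norm. The last two formulas then bound the second derivatives.

The Hessian of $m_l$ in $U$ is a sum of two forms. One has rank at most $N^2$ and norm at most $K^C$. The other has rank at most $MN^2$ and norm at most $K^CM^{-1/2}$. The Ricci curvature is $O(N)$, so Bochner's identity gives

$$\mathbb E(\Delta_Um_l)^2=\mathbb E\|\nabla^2m_l\|_2^2+\mathbb E\operatorname{Ric}(\nabla m_l,\nabla m_l)\le K^CN^2.$$

This bounds the divergence of $\mathcal D_l'$ and completes (a).

*Fields for $S'$.* Take $\mathcal D_l=\partial/\partial\xi_l$, and let $\mathcal D_l'$ move $G$ with velocity $N^{-1}\phi_l'(G)$. Direct differentiation and rigidity give (b), the bound on second derivatives, and $\mathcal D_l'm_j=j^2\delta_{jl}+O_\prec(K^CN^{-1/2})$. The divergence of $\mathcal D_l$ is $-\xi_l$. That of $\mathcal D'_l$ is bounded by the Gaussian form of Bochner's identity. ∎

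By (16) and Lemma 7, $d_{TV}(F,F')\le K^C(t+t^{-1}\sqrt{M/N})$. Choose $t=(M/N)^{1/4}$ and use (11). Since $\epsilon$ is arbitrary, **Theorem 3 follows.**

## V. Spacings and ratios in a growing window

Only the terms $j>d$ of (2) contribute to $\Gamma^{(d)}$. Hence $M^d\operatorname{Var}\Gamma^{(d)}(E)$ is bounded and has a positive limit as $M\to\infty$. If it vanished for some $M$, the numbers $z_j=P_{j-1}^{(d)}(E)/j$ would satisfy $z_{j+2}=Mz_j$. This is impossible, because $z_{d+1}\ne0$ and $z_j$ grows at most polynomially. So $\operatorname{Var}\Gamma^{(d)}(E)\asymp M^{-d}$.

By Theorem 3 we may replace $S$ by $S'$. The distance in Theorem 1 is nondecreasing in $L$. Taking $\delta<1/2$ and passing to subsequences, we may therefore assume that $L\ge N^{1/3}$ and $\kappa_d\to\kappa<\infty$.

Put $\ell=\bar\lambda_{i_0+L}-\bar\lambda_{i_0}\sim L/(N\varrho(E))$, and use the coordinate $u=(x-E)/\ell$. For smooth compactly supported $\psi$, let $g_\psi$ be the map $u\mapsto u+\psi(u)/L$. Define

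$$G_\psi=g_\psi^{-1}(G),\qquad\|\psi\|_*^2=\iint\psi[u,v]^2\,du\,dv .$$

### A. The likelihood of a local deformation

**Lemma 8.** *For fixed $t$, the log-density of $G_{t\psi}$ relative to $\gamma$, evaluated at $G$, is $tX-t^2I/2+o(1)$ in probability. Here $I=\frac\beta2\|\psi\|_*^2$ and $X\Rightarrow\mathcal N(0,I)$. If $\psi_N\to\psi$ in $C^3$ with a common compact support, then $d_{TV}(G_{\psi_N},G_\psi)\to0$.*

*Proof.* Let $\Omega'$ be the event that the rigidity bound holds with a factor $N^{0.01}$. Our maps move levels by $O(1/N)$, so $\Omega'$ has probability $1-o(1)$ under all the laws considered.

Expand (9) in $\psi_N$ and call its linear part $X_{\psi_N}$. On $\Omega'$, the rest equals

$$-\frac\beta{4L^2}\sum_{i,l}\psi_N[u_i,u_l]^2+O\Big(\frac LN+\frac1L\Big)=-\frac I2+o(1).$$

The Riemann sum converges because $u_i=(i-i_0)/L+o(1)$ on bounded ranges, and $|u_i|\ge c|i-i_0|/L-1$ everywhere.

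Densities integrate to one, so $\mathbb E[e^{tX_{\psi_N}}1_{\Omega'}]\to e^{t^2I/2}$ for every real $t$. This proves the Gaussian limit. Applied to $\psi_N-\psi$, it shows that $X_{\psi_N}-X_\psi\to0$ in probability. The two densities and their common limit all have mean one. They are therefore uniformly integrable, and their difference tends to zero in $L^1$. ∎

### B. A bound for every test

Let $\psi\in C_c^\infty(\mathbb R)$ agree near $[-1,1]$ with a monic polynomial of degree $d$. Put

$$\vartheta=-\frac{L\,\ell^{d-1}\,\Gamma^{(d)}(E)}{d!\,\sqrt N},\qquad I_d=\frac{\beta\pi^2d}2\,4^{1-d}.$$

Then $\vartheta$ is a centred Gaussian, independent of $G$, and $\operatorname{Var}\vartheta\to\kappa/I_d$.

The observation $\mathcal O_1$ is invariant under translations, and $\mathcal O_2$ under increasing affine maps. Compose $\mathrm{id}+N^{-1/2}\Gamma$ with such a map to adjust its Taylor coefficients of order less than $d$ at $E$. Near $E$, each derivative of $\Gamma$ of order at least $d$ is $O(M^{-d/2})$ in probability. Since $\ell\to0$, Taylor's formula shows that near $[-1,1]$ the composition can be made equal to $g_{\psi_N}^{-1}$. Here the $\psi_N$ depend only on $\Gamma$, have a common compact support, and satisfy $\psi_N-\vartheta\psi\to0$ in $C^3$ in probability. By rigidity,

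$$\mathcal O_d(S')=\mathcal O_d(G_{\psi_N})\quad\text{with probability }1-o(1). \tag{17}$$

Let $H$ be the density of $G_{\psi_N}$, averaged over $\Gamma$. By Lemma 8, $H(G)=\mathbb E_\vartheta\, e^{\vartheta X-\vartheta^2I/2}+o(1)$ in probability. This is the likelihood ratio of $\mathcal N(0,I+I^2\operatorname{Var}\vartheta)$ to $\mathcal N(0,I)$, evaluated at $X$. The total variation distance between the two matrices is $\mathbb E(1-H(G))_+$, and it bounds the distance between their observations. So

$$\limsup d_{TV}\big(\mathcal O_d(S'),\mathcal O_d(G)\big)\le\Phi\Big(\frac{\beta\|\psi\|_*^2}2\cdot\frac\kappa{I_d}\Big). \tag{18}$$

### C. Tests that attain the bound

Let $\phi\in C_c^\infty(-1,1)$, with $\int\phi=0$ if $d=2$. Consider the statistic

$$T=\sum_{|i-i_0|\le L}\phi\Big(\frac{\nu_i-\nu_{i_0}}{\hat\ell}\Big),$$

where $\hat\ell=\ell$ for $d=1$, and $\hat\ell=\nu_{i_0+L}-\nu_{i_0}$ for $d=2$. It is a function of $\mathcal O_d$.

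For both $G$ and $G_{\psi_N}$, rigidity gives the following estimates in probability, up to factors $N^{o(1)}$. The argument of $\phi$ is $u_i+\varepsilon_0+\varepsilon_1u_i$, where $\varepsilon_0,\varepsilon_1=O(1/L)$ and $\varepsilon_1=0$ for $d=1$. The sum $\sum\phi'(u_i)$ is $O(1+L\ell)$, because $\int\phi'=0$. For $d=2$ the same holds for $\sum u_i\phi'(u_i)$. As $\ell=O(N^{-\delta})$, we conclude that $T=\sum_i\phi(u_i)+o(1)$.

We use the mesoscopic central limit theorem [16]. For $N^{-1+c}\le\ell\le N^{-c}$, it states that $\operatorname{Tr}\phi((G-E)/\ell)$, minus its mean, converges to a normal variable of variance $\|\phi\|_*^2/(2\beta\pi^2)$. Passing from $G$ to $G_{\psi_N}$ adds the independent shift $-\vartheta\int u^d\phi'\,du$, up to $o(1)$. By (17) and lower semicontinuity of total variation,

$$\liminf d_{TV}\big(\mathcal O_d(S'),\mathcal O_d(G)\big)\ge\Phi\Big(\frac{2\beta\pi^2(\int u^d\phi')^2}{\|\phi\|_*^2}\cdot\frac\kappa{I_d}\Big). \tag{19}$$

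It remains to optimize. The function $\zeta(u)=u-\sqrt{u^2-1}$ maps the upper half-plane conformally onto a half-disc. Take the boundary values

$$\psi=2^{1-d}\operatorname{Re}\zeta^d,\qquad\phi=\operatorname{Im}\zeta^d.$$

At $u=\cos\theta$ they equal $2^{1-d}\cos d\theta$, which is monic in $u$, and $-\sin d\theta$. The function $\phi$ vanishes outside $[-1,1]$ and is odd for $d=2$.

The square of $\|\cdot\|_*$ is $2\pi$ times the Dirichlet energy of the harmonic extension. Hence

$$\|\psi\|_*^2=4^{1-d}\pi^2d,\qquad\|\phi\|_*^2=\pi^2d,\qquad\Big|\int u^d\phi'\Big|=2^{-d}\pi d .$$

Both (18) and (19) become $\Phi(\kappa)$. Permitted smooth functions approach these values: dilate slightly, mollify, renormalize $\psi$ to be monic, and cut it off at infinity. **This proves Theorem 1.**

## VI. The number of power sums

### A. Sufficiency

The classes $\mathcal V_n$ increase with $n$. So we may take $\delta\le0.1$ and $n=\lceil(1+\delta)\ln N/\ln M\rceil$.

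Use Lemma 5 with $\phi_j=C_j$ on $[-2.01,2.01]$, cut off within $[-2.012,2.012]$ for $j\ge2$. Then $\|\phi_j''\|_\infty\le Cn^4\,1.12^n\le N^{1/5}$, so (10) holds for this choice. With $r$ close to $\sqrt M$ and $\epsilon$ small, its right side tends to zero.

The law $\mathcal Km(S')$ therefore gives the cube $[-2.01,2.01]^N$ probability $1-o(1)$. Conditioned on the cube, it belongs to $\mathcal V_n$. Theorem 3 finishes this half.

### B. Necessity

We may assume $n\ge2$. Let $x_j=\operatorname{tr}P_j(X)$ and $x=(x_1,\dots,x_{2n})$. Choose a smooth $\chi_0$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Choose a smooth $\omega_0\ge0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$\chi(X)=\chi_0\big(N^{0.8}|x|^2\big)\,\chi_0\Big(\sum_i\omega_0\big(N^{0.4}(|\nu_i|-2)\big)\Big).$$

On the support of $\chi$ we have $\|X\|\le2+2N^{-0.4}$. There, let

$$v(X)=P_n(X)-\sum_{l<n}b_lP_l(X)$$

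be the component of $P_n(X)$ orthogonal to $1,X,\dots,X^{n-1}$. The $b_l$ are smooth functions of $x$, of size $O(n^C|x|)$, with first and second derivatives $O(n^C)$. The vector field $v$ preserves the first $n$ power sums.

For a polynomial $q$,

$$\operatorname{div}q(X)=\tfrac\beta2\sum_{i,l}q[\nu_i,\nu_l]+(1-\tfrac\beta2)\sum_iq'(\nu_i).$$

Also $P_l[s,t]=\sum_{a+b=l-1}P_a(s)P_b(t)$. For $l\le n$, these identities give

$$N^{-2}\operatorname{div}P_l(X)-\tfrac\beta2\operatorname{tr}(XP_l(X))=-\tfrac\beta2\big(x_{l+1}-x_{l-1}1_{l\ge2}\big)+O\big(|x|^2+n^C/N\big).$$

Since $\operatorname{tr}(Xv)=0$, it follows that

$$N^{-1}\operatorname{div}v=-\tfrac\beta2\operatorname{Tr}C_{n+1}(X)+O\big(n^C(1+N|x|^2)\big). \tag{20}$$

Let $Q$ be an invariant matrix law whose eigenvalue law lies in $\mathcal V_n$. Its Lebesgue density is constant along the flow of the compactly supported field $\chi^2(\operatorname{div}v)\,v$. The divergence of that field thus has mean zero:

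$$\mathbb E_Q[\chi^2(\operatorname{div}v)^2]=-\mathbb E_Q\big[\chi^2\,\partial_v\operatorname{div}v+2\chi\,(\partial_v\chi)\operatorname{div}v\big].$$

On the support of $\chi$, the formulas above give $|\partial_v\operatorname{div}v|\le n^CN^2$. Also $|\partial_v\chi|\le n^CN^{0.9}$, by $(\omega_0')^2\le C\omega_0$ and Cauchy–Schwarz. Hence $\mathbb E_Q[\chi^2(\operatorname{div}v)^2]\le n^CN^2$. The event

$$\{\chi=1,\ |\operatorname{div}v|\ge N^{1+\delta/4}\}$$

therefore has probability $o(1)$, uniformly over all such $Q$.

For $X=S'$ we have $|x|\prec N^{-1/2}$, and overwhelmingly $\chi=1$. Taylor's formula and rigidity give $\operatorname{Tr}C_{n+1}(S')=\sqrt N\,c_{n+1}+O_\prec(1)$. The leading term is Gaussian with variance $2NM^{-n}\ge2N^\delta$. By (20), the same event has probability $1-o(1)$ for $S'$, and hence for $S$. **This proves Theorem 2.**

## VII. Conclusions

For semicircle summands and $2\le M\le N^{1-\delta}$, the independence of the original levels survives in the sum, asymptotically, only as the smooth distortion $N^{-1/2}\Gamma$. Its slope exposes the spacings at $\sqrt{NM}$ levels, and its curvature exposes the ratios at $N^{3/4}M^{1/2}$ levels. For fixed $M$, about $\ln N/\ln M$ of its modes rise above the fluctuations of a Gaussian matrix, and a Vandermondian description needs that many power sums.

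We have not treated other laws for the diagonal entries, tests based on many samples, or windows comparable with $N$. We do not claim that the exponent $1/4$ in Theorem 3 is optimal.

## Appendix A: Proof of Lemma 1

It suffices to treat independent Gaussian matrices $H_1,H_2$ on the event $\|H_a\|\le3$. For a projection $\Pi$ of rank $r\le N/2$, put

$$Q(\Pi)=\sum_a\|\Pi H_a(1-\Pi)\|_2^2,\qquad q=\beta r(N-r).$$

The variable $\beta NQ(\Pi)$ is chi-squared with $2q$ degrees of freedom. So $\mathbb P(Q(\Pi)\le t^2r)\le(et^2)^q$ for $t<1$.

The projections of rank $r$ have an operator norm net of mesh $t/20$ and size at most $(C/t)^q$ [17]. Moving to the nearest net point changes $\sqrt Q$ by at most $6\sqrt{2r}\,t/20<t\sqrt r/2$. Fix $t$ small. A union bound shows that, outside an exponentially unlikely event, $Q(\Pi)\ge t^2r/4$ for all such $\Pi$ and $r$.

Now diagonalize a traceless $X$, with eigenvalues $x_j$. In its eigenbasis, the weights $\sum_a|(H_a)_{jl}|^2$ define a graph with degrees at most $18$ and edge expansion at least $t^2/4$. Cheeger's inequality gives

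$$\sum_a\|[H_a,X]\|_2^2=\sum_{a,j,l}|(H_a)_{jl}|^2(x_j-x_l)^2\ge c\sum_jx_j^2.\qquad∎$$

## Appendix B: Proof of Lemma 6

Replacing every $D_i$ by $\bar D$ changes $S$ by a matrix with mean $-N^{-1/2}\hat\xi_1$. By Khintchine's inequality its norm is $\prec KN^{-1/2}$. Likewise $\|S-G\|\prec KN^{-1/2}$.

Take the contour $z=\zeta+1/\zeta$ with $|\zeta|=1-1/K$. Discard the arcs $|\operatorname{Im}z|<N^{-10}$, which overwhelmingly contribute $O(N^{-5})$ to the Cauchy integrals below. On the rest, $\mathcal G=(z-S)^{-1}$ has norm $\prec K^2$. Put

$$X_i=A_i/\sqrt M,\qquad g=\mathbb E\operatorname{tr}\mathcal G,\qquad t_i=\mathbb E\operatorname{tr}(X_i\mathcal G).$$

Then $\sum t_i=zg-1$. Comparison with $G$, whose summands are exchangeable, gives $g=\zeta+O(K^CN^{-1/2})$ and $t_i=\zeta^2/M+O(K^CN^{-1/2})$.

*The resolvent identity.* Let $Y=S-X_i$. By invariance, $\mathbb E[\mathcal G[\Xi,Y]\mathcal G\mid A_i]=0$ for every generator $\Xi$ of a rotation. Take the matrix unit $\Xi=E_{ab}$ for $\beta=2$, by complex linearity, and $\Xi=E_{ab}-E_{ba}$ for $\beta=1$. Sum the $(a,c)$ entries over $a$, and use $Y\mathcal G=(z-X_i)\mathcal G-1$. The result is

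$$\mathbb E\big[\mathcal G-\operatorname{tr}\mathcal G-(\operatorname{tr}\mathcal G)X_i\mathcal G+\operatorname{tr}(X_i\mathcal G)\,\mathcal G\,\big|\,A_i\big]=\frac{2-\beta}N\,\mathbb E\big[[X_i,\mathcal G]\mathcal G\,\big|\,A_i\big]. \tag{21}$$

The matrix $Q_i=(1+t_i-gX_i)^{-1}$ is bounded, because $|1+w^2-wx|\ge(1-|w|)^2$ for $|w|<1$ and $x\in[-2,2]$.

*Proof of (14).* Multiply (21) by $v(A_i)Q_i$ and take the expected normalized trace. By concentration, the traces that occur fluctuate by $O_\prec(K^C/N)$. Hence

$$\mathbb E\operatorname{tr}(v(A_i)\mathcal G)=g\operatorname{tr}(v(A_i)Q_i)+O(K^C/N).$$

Use $(1+w^2-wx)^{-1}=\sum_lw^lP_l(x)$. The right side is $\sum_j\zeta^jM^{(1-j)/2}\int vP_{j-1}\varrho+O(K^CN^{-1/2})$, while overwhelmingly $\mathcal G=\sum_j\zeta^jP_{j-1}(S)$. Cauchy's formula and concentration give (14).

*Proof of (13).* Multiply (21) by $X_iQ_i$ instead. Every error term now contains two factors $X_i$, so the covariances are $O(K^C/(N^2M))$. The term from the right side of (21) is $O(K^C/(NM))$. It changes by only $O(K^CN^{-3/2}/M)$ when all the $D_i$ are replaced by $\bar D$.

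Write $e(z)$ for a quantity of size $O(K^C/N)$ that depends on neither $D$ nor $i$, and may change from line to line. With $w=g/\sqrt M$, we obtain

$$\operatorname{tr}(1+t_i-wD_i)^{-1}=1+e(z)/M+O(K^CN^{-3/2}/M). \tag{22}$$

For the semicircle law, the left side equals $1$ at $t=w^2$ and has $t$-derivative $-1/(1-w^2)$ there. By the implicit function theorem, the equation $\operatorname{tr}(1+T-wD_i)^{-1}=1$ has an analytic solution on $|w|\le w_0$, with $T_i(0)=0$ and

$$T_i(w)=w^2+(1-w^2)\sum_{l\ge1}w^l\operatorname{tr}P_l(D_i)+O(K^2/N).$$

Define $\hat R(g)=\sum_j\hat c_jg^{j-1}$ by $\sum_iT_i(g/\sqrt M)=g^2+N^{-1/2}g\hat R(g)$. Cauchy's estimate gives

$$|\hat c_j-c_j(\hat\xi)|\le K^C\sqrt{M/N}\,\theta_j,\qquad|\hat c_j|\le K^C\theta_j. \tag{23}$$

By (22), $t_i=T_i(w)+e(z)/M+O(K^CN^{-3/2}/M)$. Summing over $i$ gives

$$z=g+1/g+N^{-1/2}\hat R(g)+e(z)+O(K^CN^{-3/2}).$$

Let $g_*$ be the solution near $\zeta$ of this equation without its last two terms. Since $|1-\zeta^{-2}|\ge1/K$, we have $g=g_*+e(z)+O(K^CN^{-3/2})$.

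Let $\hat C_j$ be a primitive of $C_j$. Up to a constant independent of $D$ and an error $O(K^CN^{-1/2})$, the mean $\mathbb E_Um_j(S)$ equals

$$N\oint C_j(z)g_*(z)\frac{dz}{2\pi i}=N\oint_{|g|=1}\hat C_j\Big(g+\frac1g+\frac{\hat R(g)}{\sqrt N}\Big)\frac{dg}{2\pi i}.$$

Expand to second order, using $C_j(g+1/g)=g^j+g^{-j}$. Up to a constant and an error of the same size, the result is

$$\sqrt N\,\hat c_j+\frac j2\sum_{\substack{0\le l\le j-2\\ l\equiv j\ (\mathrm{mod}\ 2)}}[g^l]\,\hat R(g)^2,$$

where $[g^l]$ denotes a Taylor coefficient. By (23), extending the sum to all $l\equiv j$ costs $O(K^C\theta_j)$. The second term then becomes $\frac j4(\hat R(1)^2+(-1)^j\hat R(-1)^2)$. Finally, (23) and $\sqrt N\theta_j\le K\tau_j$ give (13). ∎
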